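# A Sharp Acceptance Threshold for an Active-Set Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** El-Sobky's active-set interior-point trust-region algorithm accepts a step when the actual reduction is at least $\tau_1$ times the predicted reduction. Its two penalty parameters are coupled by $r_k\ge\rho_k^a$, with $a=2$. A Fritz John or infeasible Fritz John limit point is claimed for every $\tau_1\in(0,1)$. We determine when this is true for problems without finite bounds, assuming exactly solved subproblems, bounded iterates and the original problem assumptions. Among exponents $a\ge1$, the claim holds if and only if $\tau_1>3/4$ and $a>2$. For $a=2$, with linearly independent active gradients at feasible limit points, it holds if and only if $\tau_1>3/4$. With a finite bound it fails for all parameter values.

**Key words:** *active set, trust region, acceptance threshold, penalty parameter, counterexample, global convergence*

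**Mathematics Subject Classification:** *90C30, 90C55, 65K05*

## 1 Introduction

We study the algorithm of El-Sobky [6] for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad \alpha\le x\le\beta, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ and $p<n$.

The algorithm places the inequalities in a quadratic penalty term, using the active-set matrix of [4]. The weight $\rho_k$ of this term is doubled by a rule of Yuan [10]. The equalities are treated by Byrd–Omojokun steps [8] and by a second weight $r_k$, which is updated as in [5] and kept at least $\rho_k^2$. The bounds are treated by Coleman–Li scaling [2]. The conclusion of [6] is that some limit point is a Fritz John point or an infeasible Fritz John point, for any acceptance threshold $\tau_1\in(0,1)$. The experiments there use $\tau_1=1/4$.

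A short example (Section 3.3) shows that a single finite bound can defeat this conclusion. We therefore concentrate on problems without finite bounds, and we allow a general coupling $r_k\ge\rho_k^a$. For exactly solved subproblems, bounded iterates and the assumptions of [6], Theorem 4.10 gives the following complete answer. Here LICQ means linear independence of the active constraint gradients at feasible limit points.

| | $\tau_1\le3/4$ | $\tau_1>3/4$ |
|---|---|---|
| $1\le a<2$ | fails, even under LICQ | fails, even under LICQ |
| $a=2$ | fails, even under LICQ | holds under LICQ or if the iterates converge; fails in general |
| $a>2$ | fails, even under LICQ | holds |

The number $3/4$ arises as follows. The active set is chosen before the normal step is taken. An equality residual of order $1/\rho_k$ can therefore keep an inequality active although its multiplier is negative. To prevent this, $\|h_k\|$ must fall faster than $1/\rho_k$. When the equality term dominates the merit function, the acceptance test forces a contraction by about $\sqrt{1-\tau_1}$, and this must be smaller than $1/2$.

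In the usual trust-region theory, such as [3], every $\tau_1\in(0,1)$ is admissible. The closest earlier result we know on the role of $\tau_1$ is Yuan's example [11]. It shows that accepting any decrease can produce nonstationary limit points alongside a stationary one. Convergence to nonstationary points was shown by Wächter and Biegler [9] for line-search interior methods, through truncation at the boundary, and by Leyffer [7] for a penalty interior method, through a radius tied to infeasibility. Our examples without bounds involve neither mechanism: every step is a full step and is accepted at the first trial. Two of them prescribe the iterates and then interpolate, in the manner of [1]. Our treatment of bounded $\rho_k$ follows the pattern of [3].

A subscript $k$ denotes evaluation at iteration $k$. Gradients are columns and norms are Euclidean.

Section 2 states the algorithm. Section 3 constructs the examples. Section 4 proves the matching convergence results, and Section 5 concludes.

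## 2 Outline of the Algorithm

Except in Section 3.3, there are no finite bounds. The scaling matrix of [6] is then the identity and no step is damped.

### 2.1 The model and the merit function

Let $V(x)$ be the diagonal matrix whose $i$th entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise. Put

$$v=Vg,\qquad \theta=\|\nabla g\,v\|,\qquad \ell(x,\mu)=f(x)+\mu^Th(x).$$

The multiplier estimate $M(x,\rho)$ is the minimizer of $\|\nabla f+\nabla h\,\mu+\rho\nabla g\,v\|$ over $\mu$. The model and the merit function are

$$q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks+\tfrac{\rho_k}2\|V_k(g_k+\nabla g_k^Ts)\|^2,$$

$$\Phi(x,\mu;\rho,r)=\ell(x,\mu)+\tfrac\rho2\|v(x)\|^2+r\|h(x)\|^2,$$

where $H_k$ is $\nabla_x^2\ell_k$ or an approximation to it.

### 2.2 The master algorithm

Fix $\tau_1,\alpha_1,\zeta\in(0,1)$, $b_0>0$, $0<\delta_{\min}\le\delta_{\max}$ and $a\ge1$.

**Algorithm 2.1.** Given $x_0$, set $\rho_0=r_{-1}=1$ and $\mu_0=M(x_0,1)$. For $k=0,1,\dots$:

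**Step 1.** Set $r=\hat r_k:=\max\{r_{k-1},\rho_k^a\}$ and take $\delta\in[\delta_{\min},\delta_{\max}]$.

**Step 2.** Let $s^n$ be the least-norm minimizer of $\|h_k+\nabla h_k^Ts^n\|$ subject to $\|s^n\|\le\zeta\delta$. Put $\Delta=(\delta^2-\|s^n\|^2)^{1/2}$. Let $s^t$ minimize $q_k(s^n+s^t)$ subject to $\nabla h_k^Ts^t=0$ and $\|s^t\|\le\Delta$. Set $s=s^n+s^t$ and $\mu^+=M(x_k+s,\rho_k)$.

**Step 3.** Compute

$$T=q_k(s^n)-q_k(s),\qquad N=\|h_k\|^2-\|h_k+\nabla h_k^Ts\|^2,$$

$$E=q_k(0)-q_k(s^n)-(\mu^+-\mu_k)^T(h_k+\nabla h_k^Ts).$$

If $T+E+rN/2<0$, raise $r$ to $-2(T+E)/N+b_0$.

**Step 4.** Set $Pred=T+E+rN$ and $Ared=\Phi(x_k,\mu_k;\rho_k,r)-\Phi(x_k+s,\mu^+;\rho_k,r)$. If $Ared<\tau_1Pred$, set $\delta=\alpha_1\|s\|$ and return to Step 2. Otherwise set $x_{k+1}=x_k+s$, $\mu_{k+1}=\mu^+$ and $r_k=r$.

**Step 5.** If $T<2\theta_k\min\{\theta_k,\Delta\}$, set $\rho_{k+1}=2\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$.

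The symbols $\delta_k,T_k,Ared_k,\dots$ refer to the accepted trial. A *run* is an infinite sequence of completed iterations.

For $a=2$ this is Algorithm 3.1 of [6], with exactly solved subproblems and without the stopping tests. The radius update of [6] is one admissible choice in Step 1. We impose $r_k\ge\rho_k^a$ before the acceptance test, as the analysis in [6] does.

### 2.3 Problem assumptions

We use assumptions PA$_1$–PA$_5$ of [6], with a compact set $\Omega$ so that limit points exist.

**(PA)** The functions $f,h,g$ are $C^2$. All iterates and trial points lie in a compact convex set $\Omega$ on which $\nabla h$ has full column rank. The sequences $\{\mu_k\}$ and $\{H_k\}$ are bounded.

**Definition 2.2.** A feasible point is a *Fritz John point* if

$$\gamma\nabla f+\nabla h\,\mu+\nabla g\,\nu=0,\qquad \gamma\ge0,\quad\nu\ge0,\quad\nu^Tg=0$$

for some $(\gamma,\mu,\nu)\ne0$. A point is an *infeasible Fritz John point* if $h=0$, $v\ne0$ and $\nabla g\,v=0$. We call a point of either kind *stationary*.

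This agrees with Definitions 4.1 and 4.2 of [6].

## 3 Examples of Failure

A *free run* is a run with $\delta=\Delta=\infty$ in which every first trial is accepted. In a free run, $\rho_k$ is doubled exactly when $T_k<2\theta_k^2$. It suffices to construct free runs.

**Lemma 3.1.** *Let $\{x_k\}$ be a bounded free run with uniquely determined steps. For small $\kappa>0$, Algorithm 2.1 with the same matrices $H_k$ generates $\{\kappa x_k\}$ on the problem with data $\kappa^2f(x/\kappa)$, $\kappa h(x/\kappa)$, $\kappa g(x/\kappa)$. Exact Hessians remain exact.*

*Proof.* The change of scale multiplies steps, multipliers and $\theta_k$ by $\kappa$. It multiplies $T,E,N,Ared$ by $\kappa^2$ and preserves $\nabla_x^2\ell_k$. First trials have $\delta\ge\delta_{\min}$. So for small $\kappa$ both trust-region constraints are inactive, $\theta_k\le\Delta_k$, and every test has the same outcome as in the free run. □

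In Sections 3.1 and 3.2 there is a variable $u$ such that

$$\partial_uf>0,\qquad\partial_ug_i>0\ \text{ for all }i,\qquad\partial_uh=0, \tag{3.1}$$

and $h$ is a scalar function with nonvanishing gradient. Such a problem has no stationary point. Indeed, the $u$-component of the Fritz John equation forces $\gamma=0$ and $\nu=0$, and then $\mu=0$. Likewise $\nabla g\,v=0$ forces $v=0$.

One may add a constraint $\|x\|^2\le K$ with $K$ large. The problem then has a solution, while the run is unchanged and its limit points remain nonstationary.

### 3.1 A polynomial example

**Theorem 3.2.** *There is a polynomial problem with $n=4$ and $p=m=1$ such that, for all $\tau_1\le3/4$ and $a\ge1$, a run satisfying (PA) converges to a feasible nonstationary point at which LICQ holds. The run uses $H_k=\nabla^2f_k$, and $H_k-\nabla^2_x\ell_k\to0$.*

*Proof.* Let $x=(u,z,y_1,y_2)$ and write $\xi=\varepsilon y$, where $\varepsilon>0$ is small. Put $\lambda=u-z/2$ and

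$$f=\lambda+\varepsilon(\xi_1^4+\xi_2^5),\qquad h=z+2\xi_1\xi_2,\qquad g=u+z+3\xi_1\xi_2=\lambda+\tfrac32h.$$

Start at $u=-7$, $z=-9$, $\xi=(2,3)$, where $h_0=3$ and $g_0=2$. We show by induction that the free run has

$$\rho_k=2^k,\qquad \xi(x_k)=\big(2(\tfrac23)^k,\,3(\tfrac34)^k\big),\qquad\text{and, for }k\ge1,\quad h_k=\frac2{\rho_k},\quad g_k=\frac1{\rho_k}. \tag{3.2}$$

Write $\rho=\rho_k$. The constants in $O(\cdot)$ below are independent of $k$ and $\varepsilon$.

*The step.* On the plane $h_k+\nabla h_k^Ts=0$, the new values of $\lambda$ and $y$ are free coordinates, and $g_k+\nabla g_k^Ts$ equals the new value $\lambda^+$. Up to a constant, $q_k$ is $\lambda^++\frac\rho2(\lambda^+)^2$ plus the quadratic Taylor model of $\varepsilon(\xi_1^4+\xi_2^5)$. Its unique minimizer has

$$\lambda^+=-1/\rho,\qquad\xi_1^+=\tfrac23\xi_1,\qquad\xi_2^+=\tfrac34\xi_2.$$

Hence $h_{k+1}=2(\xi_1^+-\xi_1)(\xi_2^+-\xi_2)=1/\rho$ and $g_{k+1}=1/(2\rho)$.

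*The doubling test.* Let $w=g_k+\nabla g_k^Ts^n$. Since $g_k-h_k=-1/\rho$,

$$w=g_k-h_k\frac{1+6\varepsilon^2\|\xi\|^2}{1+4\varepsilon^2\|\xi\|^2}=-\frac1\rho+O\Big(\frac{\varepsilon^2\|\xi\|^2}\rho\Big).$$

The step $s$ minimizes $q_k$ on a plane containing $s^n$, and $H_k$ is positive semidefinite. Therefore

$$T_k=\tfrac\rho2(w+1/\rho)^2+\tfrac12(s^t)^TH_ks^t\le\tfrac\rho2(w+1/\rho)^2+s^TH_ks+(s^n)^TH_ks^n.$$

We have $\|\xi\|^4=O(1/\rho)$. We also have $\xi_1^4+\xi_2^5=O(1/\rho^2)$, because $(2/3)^4$ and $(3/4)^5$ are less than $1/4$. Thus $T_k=O(\varepsilon/\rho^2)$. Since $\theta_k^2\ge2/\rho^2$, the parameter $\rho$ is doubled.

*The acceptance test.* The least-squares formula gives $\mu_0=-3/2+O(\varepsilon)$. For $k\ge1$ we have $\rho_{k-1}g_k=1/2$, so $\mu_k=O(\varepsilon\|\xi\|^2)$. Substitution gives, for $k\ge1$,

$$Pred_k=\frac{4r_k}{\rho^2}-\frac{1+O(\varepsilon)}\rho,\qquad Ared_k=\frac{3r_k}{\rho^2}-\frac{5/8+O(\varepsilon)}\rho.$$

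Hence $Ared_k-\frac34Pred_k=(1/8+O(\varepsilon))/\rho>0$, whatever the value of $r_k$. For $k=0$,

$$Pred_0=9r_0-\tfrac92+O(\varepsilon),\qquad Ared_0=8r_0-\tfrac{33}8+O(\varepsilon),$$

and $r_0\ge1$ gives $Ared_0-\frac34Pred_0\ge\frac12+O(\varepsilon)$. Step 3 ensures $Pred_k\ge0$, so every step is accepted.

This proves (3.2). It follows that $x_k\to0$ and $\mu_k\to0$. At the origin, $\nabla h=(0,1,0,0)^T$ and $\nabla g=(1,1,0,0)^T$. Now use (3.1) and Lemma 3.1. □

The example contradicts Lemma 4.20 of [6]. The proof of that lemma does not establish the sign of the multiplier $\rho_kV_k(g_k+\nabla g_k^Ts_k^n)$. Here it tends to $-1$.

### 3.2 Examples with exact Hessians

**Lemma 3.3.** *Let $y_k=2i_k+1/(k+1)$, where either $i_k\equiv0$ or $i_k=k\bmod2$. Suppose that $t_k>0$ tends to zero geometrically, and that $(F_k,\Lambda_k,\Gamma_k)$ converges geometrically along each class of indices with a common value of $i_k$. Then there are $C^\infty$ functions on $\mathbb R$ such that, near each $y_k$,*

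$$\Lambda(y)=\Lambda_k,\qquad\Gamma(y)=\Gamma_k,\qquad F(y)=F_k-t_k+t_k\Big(\frac{y-y_{k+1}}{y_k-y_{k+1}}\Big)^2.$$

*Proof.* Treat each scalar component separately. Start with a smooth function that equals the relevant limits on $[-\frac14,\frac54]$ and $[\frac74,\frac{13}4]$. Let $P_k$ be the polynomial prescribed near $y_k$, minus the relevant limit. Its coefficients decay geometrically, since $|y_k-y_{k+1}|\ge(k+2)^{-2}$.

Let $\varphi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Add the series $\sum_kP_k(y)\,\varphi\big(3(k+2)^2(y-y_k)\big)$. Its terms have disjoint supports. Each differentiation costs a polynomial factor in $k$, so all differentiated series converge uniformly. □

Let $\chi$ be smooth, equal to $1$ near $[0,1]$ and to $0$ near $[2,3]$. For a positive vector $d\in\mathbb R^m$ and $x=(u,z,y)$, put

$$f=u+F(y),\qquad h=z+\Lambda(y),\qquad g=(u+\chi(y)z)\,d+\Gamma(y). \tag{3.3}$$

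This problem satisfies (3.1). At a point with $y=y_k$, the exact Hessian is $\operatorname{diag}(0,0,F''(y_k))$ and the model separates. The normal step subtracts $h_k$ from $z$. The tangential step moves $y$ to $y_{k+1}$, which contributes $t_k$ to $T_k$, and minimizes the model in $u$.

**Theorem 3.4.** *Suppose $\tau_1\le3/4$ or $a<2$. There is a $C^\infty$ problem with $n=3$ and $p=m=1$, and a nonempty open set of starting points, from which the run with exact Hessians satisfies (PA) and converges to a feasible nonstationary point at which LICQ holds.*

*Proof.* Take $i_k\equiv0$, $d=1$, $\rho_k=2^k$ and

$$\Lambda_k=-2/\rho_k,\qquad\Gamma_k=-3/\rho_k,\qquad t_k=1/\rho_k^2.$$

Choose $F_k\to0$ with

$$F_k-F_{k+1}=\begin{cases}3/\rho_k+\rho_k^{a-2}&\text{if }a<2,\\ 3/\rho_k&\text{if }a\ge2.\end{cases}$$

We check that $x_k=(0,4/\rho_k,y_k)$ is a free run with these $\rho_k$ and with $r_k=\rho_k^a$.

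At $x_k$ we have $h_k=2/\rho_k$ and $g_k=1/\rho_k$. After the normal step the linearized value of $g$ is $-1/\rho_k$, which already minimizes the model in $u$. So the step leads to $x_{k+1}$ and $T_k=t_k$. Since $2\theta_k^2=4/\rho_k^2>T_k$, the parameter $\rho_k$ is doubled.

The multipliers are $\mu_0=-1$ and $\mu_k=-1/2$ for $k\ge1$. Hence $E_k=\mu_kh_k\in[-2/\rho_k,-1/\rho_k]$. Since $\rho_k^aN_k/2\ge2/\rho_k$ and $T_k>0$, Step 3 does not raise $r$. Finally,

$$Pred_k\le4\rho_k^{a-2},\qquad Ared_k\ge F_k-F_{k+1}-2/\rho_k+3\rho_k^{a-2}.$$

Thus $Ared_k>\frac34Pred_k$, and $Ared_k>Pred_k$ if $a<2$. Every step is accepted. The run converges to the origin, which is feasible and satisfies LICQ.

From any starting point near $x_0$, the first step leads exactly to $x_1$, because $h,g$ are affine and $f$ is quadratic near $x_0$. The tests at $k=0$ are decided strictly, so their outcomes persist. Lemma 3.1 applies with one $\kappa$ on a small neighborhood of $x_0$. □

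For $a=2$, raising $\tau_1$ is not enough when LICQ fails.

**Theorem 3.5.** *Let $a=2$. There is a $C^\infty$ problem with $n=3$, $p=1$ and $m=2$ such that, for every $\tau_1\in(0,1)$, a run with exact Hessians satisfies (PA) and has exactly two limit points. Both are feasible and satisfy the Mangasarian–Fromovitz condition, and neither is stationary.*

*Proof.* Take $i_k=k\bmod2$, $d=(1,2)^T$ and $\rho_k=2^{\lceil k/2\rceil}$. Prescribe the following values.

| | $h_k$ | $g_k^T$ | $t_k$ | $u_{k+1}-u_k$ |
|---|---|---|---|---|
| $k$ even | $2/\rho_k$ | $(1/\rho_k,\,-1)$ | $1/\rho_k^2$ | $0$ |
| $k$ odd | $0$ | $(6/\sqrt{\rho_k},\,1/\rho_k)$ | $3(d^Tg_k)^2$ | $-(d^Tg_k+1/\rho_k)/5$ |

Set $u_0=z_0=0$, $z_{k+1}=z_k-h_k$ and

$$\Lambda_k=h_k-z_k,\qquad\Gamma_k=g_k-(u_k+(1-i_k)z_k)d,\qquad F_k=9(1-i_k)+K\sum_{j\ge k}\rho_j^{-1/2},$$

where $K$ is fixed below. Lemma 3.3 applies. We check that $(u_k,z_k,y_k)$ is a free run for (3.3) with $r_k=\rho_k^2$. The $O$-terms do not depend on $K$.

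i) Let $k$ be even. As in Theorem 3.4, the step is the prescribed one, $r$ is not raised and $\rho_k$ is doubled. Here $\mu_k=-1$ and $\mu_{k+1}=0$. Since $\frac{\rho_k}2\|v_{k+1}\|^2=9+O(1/\rho_k)$,

$$Pred_k=4+O(1/\rho_k),\qquad Ared_k=9-9+4+K\rho_k^{-1/2}+O(1/\rho_k).$$

ii) Let $k$ be odd. There is no normal step, both inequalities are active, and $\|d\|^2=5$. So the step is again the prescribed one. Since $\theta_k=d^Tg_k$ and $T_k\ge t_k=3\theta_k^2$, neither penalty parameter changes. Moreover,

$$Pred_k=\tfrac{\rho_k}{10}(d^Tg_k+1/\rho_k)^2+t_k=\tfrac{18}5+O(\rho_k^{-1/2}),$$

$$Ared_k=-9+18-4+K\rho_k^{-1/2}+O(\rho_k^{-1/2}).$$

For large $K$ we obtain $Ared_k\ge Pred_k$ for every $k$. The two limit points have $y=0$ and $y=2$, and both are feasible. The remaining assertions follow from (3.1) and Lemma 3.1. □

### 3.3 A problem with one bound

Consider the full algorithm of [6] with $x=(u,y,z)$, the single bound $u\ge0$, and

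$$f=\tfrac12(u+1-2y)^2+\tfrac12y^2,\qquad h=z,\qquad g=z-1.$$

At $(t-1,t,0)$ with $1<t\le2$, we have $\mu=0$ and $\nabla f=(-t,3t,0)^T$. The first component is negative, so the Coleman–Li matrix is the identity and the model is exact. As in Lemma 3.1, a change of scale makes the trust region inactive.

The step is $(-t,-t,0)$. It is cut at the boundary point $(0,1,0)$ and then multiplied by some $\sigma_k\in(0,1)$. The new point has the same form with a smaller $t>1$, and $Ared=Pred$. The iterates therefore converge to a feasible point with $g<0$ and $\partial_yf\ge3$, which is not a Fritz John point. This happens for all $\tau_1$ and $a$, and (PA) holds.

The mechanism is truncation at the boundary, as in [9]. The proofs in [6] use, without justification, that the damping factors tend to $1$.

## 4 Global Convergence Analysis

Fix a run of Algorithm 2.1 satisfying (PA). The letters $c,C$ denote positive constants independent of the iteration and the trial. Let the columns of $Z_k$ be an orthonormal basis of the null space of $\nabla h_k^T$, and put

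$$R_k=Z_k^T(\nabla f_k+\rho_k\nabla g_kv_k),\qquad G=Z_k^T\nabla q_k(s^n).$$

Let $D$ be the set of iterations at which $\rho_k$ is doubled.

### 4.1 Basic lemmas

**Lemma 4.1.** *Every trial satisfies $\|s\|\le\delta$, $c\delta\le\Delta\le\delta$, and*

$$\|s^n\|\le C\|h_k\|,\qquad N\ge c\|h_k\|\min\{\|h_k\|,\delta\},\qquad Pred\ge rN/2, \tag{4.1}$$

$$\|G-R_k\|\le C\rho_k\|h_k\|,\qquad c\|G\|\min\{\Delta,\|G\|/\rho_k\}\le T\le\|G\|\Delta+C\rho_k\Delta^2, \tag{4.2}$$

$$|Ared-Pred|\le C\|s\|^2(\rho_k+r\|h_k\|+r\|s\|^2). \tag{4.3}$$

*Proof.* The step $s^n$ lies in the range of $\nabla h_k$, so it is orthogonal to $s^t$. Compare it with the full normal step $-\nabla h_k(\nabla h_k^T\nabla h_k)^{-1}h_k$, shortened to length $\zeta\delta$ if necessary. This gives the first two bounds in (4.1). Step 3 gives the third.

Since $\|\nabla^2q_k\|\le C\rho_k$, comparison with the tangential Cauchy step gives (4.2).

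The function $\|v\|^2$ has a Lipschitz gradient on $\Omega$, and $\|\mu^+\|\le C\rho_k$. Hence the terms of $Ared-Pred$ without the factor $r$ are $O(\rho_k\|s\|^2)$. For the remaining term use $h(x_k+s)=h_k+\nabla h_k^Ts+O(\|s\|^2)$ and $\|h_k+\nabla h_k^Ts\|\le\|h_k\|$. □

**Lemma 4.2.** *Every trial has $\delta\ge c\|h_k\|$, and hence $N\ge c\|h_k\|^2$. If $h_k\to0$ and $\rho_k/\hat r_k\to0$, then for each $K$ all trials of all sufficiently late iterations have $\delta\ge K\|h_k\|$.*

*Proof.* Both claims are clear for first trials and when $h_k=0$. Any other trial has $\delta=\alpha_1\|s\|$, where $s\ne0$ was rejected. Rejection implies $(1-\tau_1)Pred\le|Ared-Pred|$. With $t=\|s\|/\|h_k\|$, Lemma 4.1 gives

$$\min\{1,t\}\le Ct^2\big(\rho_k/\hat r_k+\|h_k\|+\|s\|^2\big).$$

The bracket is bounded, so $t\ge c$. Under the additional hypotheses, the bracket would tend to zero along any subsequence on which $t$ is bounded. This is incompatible with $t\ge c$. □

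**Lemma 4.3.** *If $\|h_k\|+\theta_k+\|R_k\|\to0$ along a subsequence, then every limit point of that subsequence is stationary.*

*Proof.* At such a point, $h=0$ and $\nabla g\,v=0$. This settles the infeasible case. In the feasible case put $\nu_k=\rho_kv_k\ge0$, and choose $\lambda_k$ with $\nabla f_k+\nabla h_k\lambda_k+\nabla g_k\nu_k\to0$. Components of $\nu_k$ that belong to constraints inactive at the limit eventually vanish. Normalize $(1,\lambda_k,\nu_k)$ and pass to a limit. □

To follow the merit function, define

$$U_k=\tfrac{\rho_k}2\|v_k\|^2,\qquad W_k=r_k\|h_k\|^2,\qquad S_k=U_k+W_k,\qquad\Phi_k=\ell_k+S_k,$$

$$S_k^+=\tfrac{\rho_k}2\|v_{k+1}\|^2+r_k\|h_{k+1}\|^2,\qquad\Phi_k^+=\ell_{k+1}+S_k^+=\Phi_k-Ared_k.$$

Let $e_k=(r_k-\hat r_k)\|h_k\|^2$ be the increase caused by Step 3. Then $Ared_k\ge0$, and

$$\Phi_{k+1}=\Phi_k^++e_{k+1}\quad(k\notin D),\qquad S_{k+1}\le2^aS_k^++e_{k+1}\quad(k\in D). \tag{4.4}$$

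**Lemma 4.4.** *If $r_k\|h_k\|\le C$ at all sufficiently late iterations at which Step 3 raises $r$, then $\sum_ke_k<\infty$.*

*Proof.* For large $k$, we have $e_k\le C(r_k-r_{k-1})/r_k^2\le C(1/r_{k-1}-1/r_k)$. □

### 4.2 Convergence when $\rho_k$ is unbounded

In this subsection $D$ is infinite.

**Lemma 4.5.** *For large $k\in D$,*

$$\theta_k\le C(1/\rho_k+\|h_k\|). \tag{4.5}$$

*If $\liminf_{k\in D}\rho_k\|h_k\|=0$, the run has a stationary limit point.*

*Proof.* The normal equations for $\mu_k=M(x_k,\rho_{k-1})$ and the boundedness of $\{\mu_k\}$ give

$$\rho_k\|\nabla h_k^T\nabla g_kv_k\|\le C. \tag{4.6}$$

Splitting $\nabla g_kv_k$ into its normal and tangential parts, we obtain $\rho_k\theta_k\le C+\|R_k\|$.

For $k\in D$, Step 5 and (4.2) imply $\|G_k\|\le C\sqrt{\rho_k}\,\theta_k$. Hence

$$\|R_k\|\le C\sqrt{\rho_k}\,\theta_k+C\rho_k\|h_k\|.$$

Since $\rho_k\to\infty$, these inequalities give (4.5), and then $\|R_k\|\le C(\rho_k^{-1/2}+\rho_k\|h_k\|)$. Apply Lemma 4.3. □

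For the rest of this subsection we assume:

**(H)** $a\ge2$, $\tau_1>3/4$, and no limit point is stationary.

By Lemma 4.5 there is $\omega>0$ such that

$$S_k\ge W_k\ge\omega\rho_k^{a-2}\qquad\text{for large }k\in D. \tag{4.7}$$

**Lemma 4.6.** *Under (H), $h_k\to0$ and $\sum_ke_k<\infty$. For large $k$,*

$$Pred_k=T_k+E_k+W_k,\qquad|E_k|\le C(\|h_k\|+\rho_k\|h_k\|^2). \tag{4.8}$$

*For large $k\in D$,*

$$Ared_k\ge\tau_1S_k-C(1+S_k)/\rho_k. \tag{4.9}$$

*Proof.* Acceptance and Lemmas 4.1 and 4.2 give

$$cr_k\|h_k\|^2\le Ared_k\le C\rho_k+r_k(\|h_k\|^2-\|h_{k+1}\|^2),$$

where we may take $c<1$. Thus $\|h_{k+1}\|^2\le(1-c)\|h_k\|^2+C/\rho_k$, and $h_k\to0$.

By Lemma 4.2, all late trials use the full normal step. For these trials $N=\|h_k\|^2$ and $E=q_k(0)-q_k(s^n)$. By (4.6), the bound on $E$ in (4.8) holds for each of them.

If Step 3 raises $r$ at a late iteration, its last raise therefore gives $r_k\le C/\|h_k\|+C\rho_k$. Since $r_k\ge\rho_k^2$, we get $r_k\|h_k\|\le C$. Lemma 4.4 applies.

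Next, $\theta_k\ge c\|v_k\|$ for large $k$. Otherwise some subsequence has $x_k\to x_*$ and $v_k/\|v_k\|\to\nu$, with $\nabla g(x_*)\nu=0$. If $x_*$ is feasible, it is a Fritz John point with multipliers $(0,0,\nu)$. If not, it is an infeasible Fritz John point. Both contradict (H).

Now use (4.5), (4.8) and $\rho_k^2\|h_k\|^2\le W_k$. They give $U_k+|E_k|\le C(1+W_k)/\rho_k$ for large $k\in D$. Since $Ared_k\ge\tau_1(S_k-U_k-|E_k|)$, (4.9) follows. □

**Lemma 4.7.** *Under (H), $a=2$, the iterates do not converge, and $\{S_k\}$ is bounded.*

*Proof.* Let $k<l$ be consecutive elements of $D$, so that $\rho_l=2\rho_k$. By (4.4), $\Phi_l\le\Phi_{k+1}+o(1)$ as $k\to\infty$. Also $S_k^+=S_k-Ared_k+\ell_k-\ell_{k+1}$. Using (4.4) and (4.9), we obtain

$$S_l\le2^a(1-\tau_1+o(1))S_k+2^a|\ell_k-\ell_{k+1}|+|\ell_{k+1}-\ell_l|+o(1).$$

Put $\sigma_k=S_k/\rho_k^{a-2}$. Then

$$\sigma_l\le\big(4(1-\tau_1)+o(1)\big)\sigma_k+C\,\frac{|\ell_k-\ell_{k+1}|+|\ell_{k+1}-\ell_l|}{\rho_k^{a-2}}+o(1), \tag{4.10}$$

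where $4(1-\tau_1)<1$.

The sequence $\ell_k=f_k+o(1)$ is bounded. If $a>2$, or if the iterates converge, the middle term of (4.10) tends to zero. Then $\sigma_k\to0$ on $D$, contrary to (4.7).

So $a=2$, and (4.10) shows that $S_k$ is bounded on $D$. By (4.4) and $\sum_ke_k<\infty$, it is bounded for all $k$. □

It remains to exclude a repeated exchange between $f$ and the penalty terms, such as the one in Theorem 3.5.

**Lemma 4.8.** *Under (H), LICQ fails at some feasible limit point.*

*Proof.* Suppose not. By Lemmas 4.6 and 4.7,

$$\|v_j\|\le C\rho_j^{-1/2},\qquad\|h_j\|\le C/\rho_j,\qquad|E_j|\le C\|h_j\|$$

for large $j$. In particular, every limit point is feasible. By LICQ and compactness, for large $j$ the matrix formed by $\nabla h_j$ and the gradients $\nabla g_i(x_j)$ with $g_i(x_j)\ge0$ has full column rank and smallest singular value at least $c$.

Fix $\varepsilon=(\tau_1-3/4)\omega/2$. Call iteration $j$ *effective* if $Ared_j\ge\tau_1S_j-\varepsilon$. By (4.9), all large elements of $D$ are effective. We first show that every late ineffective iteration satisfies

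$$Ared_j\ge c\sqrt{\rho_j}\,\delta_j. \tag{4.11}$$

For such an iteration, $\tau_1(T_j+E_j+W_j)<\tau_1(U_j+W_j)-\varepsilon$. Since $E_j\to0$,

$$0\le T_j\le U_j-\varepsilon/2. \tag{4.12}$$

Put $w=V_j(g_j+\nabla g_j^Ts_j^n)$. Then $\frac{\rho_j}2\|w\|^2=U_j+o(1)$. There is a vector $d\ne0$ with

$$\nabla h_j^Td=0,\qquad V_j\nabla g_j^Td=-w,\qquad\|d\|\le C\rho_j^{-1/2}.$$

For $t\in[0,1]$ and large $j$,

$$q_j(s_j^n)-q_j(s_j^n+td)\ge(2t-t^2)\tfrac{\rho_j}2\|w\|^2-Ct\|d\|\ge t(U_j-\varepsilon/4).$$

Take $t=\min\{1,\Delta_j/\|d\|\}$. The tangential step is optimal, so $T_j\ge t(U_j-\varepsilon/4)$. By (4.12), $t<1$, and therefore

$$T_j\ge\frac{\varepsilon\Delta_j}{4\|d\|}\ge c\sqrt{\rho_j}\,\delta_j.$$

Lemma 4.2 gives $|E_j|\le C\delta_j$, and (4.11) follows.

Now let $k<l$ be consecutive large elements of $D$, and let $j$ be the first effective index in $(k,l]$. By (4.4) and the boundedness of the merit values, $\sum_{k<i<j}Ared_i\le C$. So (4.11) gives $\|x_j-x_{k+1}\|\le C\rho_l^{-1/2}$, and hence $\ell_j=\ell_{k+1}+o(1)$. By (4.4) again,

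$$S_j\le S_{k+1}+o(1)\le4S_k^++o(1).$$

Since $j$ is effective and $\ell_{k+1}=\Phi_k^+-S_k^+$,

$$\Phi_j^+\le\ell_j+(1-\tau_1)S_j+\varepsilon\le\Phi_k^+-(\tau_1-\tfrac34)S_j+\varepsilon+o(1).$$

There are two cases.

i) If $j=l$, then $S_j\ge\omega$ by (4.7).

ii) If $j<l$, then (4.4), (4.7) and (4.9) give $\Phi_l^+\le\Phi_j^+-\tau_1\omega+o(1)$.

In both cases

$$\Phi_l^+\le\Phi_k^+-(\tau_1-\tfrac34)\omega+\varepsilon+o(1)=\Phi_k^+-\varepsilon+o(1).$$

Thus $\Phi_k^+\to-\infty$ on $D$. This contradicts $\Phi_k^+\ge\ell_{k+1}\ge-C$. □

### 4.3 Convergence when $\rho_k$ is bounded

**Lemma 4.9.** *If $D$ is finite, the run has a stationary limit point, for all $\tau_1\in(0,1)$ and $a\ge1$.*

*Proof.* Every trial now has $|E|\le C\|h_k\|$ and $N\ge c\|h_k\|^2$. A raise in Step 3 therefore implies $r_k\|h_k\|\le C$. Lemma 4.4 and (4.4) give $\sum_kAred_k<\infty$. Hence $Pred_k\to0$, then $h_k\to0$, and then $T_k\to0$.

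For large $k$, Step 5 and (4.2) give

$$2\theta_k\min\{\theta_k,\Delta_k\}\le T_k\le(\|R_k\|+C\|h_k\|+C\Delta_k)\Delta_k. \tag{4.13}$$

We distinguish three cases.

i) Suppose $\delta_k\ge c$ along a subsequence. Then $T_k\to0$, (4.2) and (4.13) give $R_k\to0$ and $\theta_k\to0$ along it. Lemma 4.3 applies.

ii) Suppose $\delta_k\to0$, and $R_k\to0$ along a subsequence. Then (4.13) gives $\theta_k\to0$ along it, and Lemma 4.3 applies.

iii) Suppose $\delta_k\to0$ and $\|R_k\|\ge c$ for large $k$. We show that this is impossible. By (4.2), every late trial has $T\ge c\delta$. So there is $K$ such that every late trial with $\delta\ge K\|h_k\|$ has $Pred\ge T+E\ge c\delta$ and does not raise $r$.

If $r_k\to\infty$, Lemma 4.2 shows that all late trials are of this kind. Then $r_k$ is eventually constant, a contradiction. So $\{r_k\}$ is bounded.

By (4.3), a rejected late trial with $\delta\ge K\|h_k\|$ now satisfies $c\delta\le C\|s\|^2$. Hence $\|s\|\ge c_1$ for a constant $c_1>0$. Put $\bar\delta=\min\{\delta_{\min},\alpha_1c_1\}$. Once $K\|h_k\|\le\bar\delta$, induction over the trials gives $\delta_k\ge\bar\delta$. This contradicts $\delta_k\to0$. □

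### 4.4 Main theorem

**Theorem 4.10.** *Consider Algorithm 2.1 with $\tau_1\in(0,1)$ and $a\ge1$, on problems without finite bounds, and consider its runs that satisfy (PA).*

1. *Every such run has a stationary limit point if and only if $\tau_1>3/4$ and $a>2$.*
2. *Every such run whose feasible limit points satisfy LICQ has a stationary limit point if and only if $\tau_1>3/4$ and $a\ge2$.*
3. *Every such run that converges has a stationary limit if and only if $\tau_1>3/4$ and $a\ge2$.*

*All three equivalences remain true if only $C^\infty$ problems and exact Hessians are allowed.*

*Proof.* If $\tau_1\le3/4$ or $a<2$, Theorem 3.4 refutes all three properties. If $a=2$, Theorem 3.5 refutes the first. Both examples are $C^\infty$ and use exact Hessians.

For sufficiency, Lemma 4.9 covers finite $D$. For infinite $D$, Lemma 4.7 covers $a>2$ and convergent runs, and Lemma 4.8 covers the remaining case under LICQ. □

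The proof also identifies a safeguard that removes both thresholds.

**Corollary 4.11.** *Modify Step 5 so that doubling also requires $\rho_k^2\|h_k\|\le1$. Then, on problems without finite bounds, every run satisfying (PA) has a stationary limit point, for all $\tau_1\in(0,1)$ and $a\ge1$.*

*Proof.* If $D$ is infinite, then $\rho_k\|h_k\|\to0$ on $D$, and Lemma 4.5 applies. If $D$ is finite, the proof of Lemma 4.9 gives $h_k\to0$ before it uses the test in Step 5. The added condition then holds for all large $k$, so the rest of that proof is unchanged. □

## 5 Concluding Remarks

For problems without finite bounds, with exact subproblem solutions and under (PA), we have found the precise parameter range in which the conclusion of [6] holds. Even under LICQ, the exponent in $r_k\ge\rho_k^2$ cannot be lowered, and no exponent permits $\tau_1\le3/4$. Above that threshold, the published exponent suffices under LICQ but not under the Mangasarian–Fromovitz condition.

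Two questions are left open.

- The examples for $\tau_1>3/4$ are $C^\infty$ but not analytic. We do not know whether analytic data permit a smaller exponent.
- Corollary 4.11 does not address the failure in Section 3.3. A convergence theory with finite bounds requires a further change to the algorithm.
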